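# Deconvolution from the marginals of two order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Luo and Xiao (2024) identify the repeated measurement model from the joint distribution of two order statistics, assuming that the errors have a light-tailed density and a finite lower endpoint. We show that very little of the joint distribution is needed. For every error distribution with a finite lower endpoint, it suffices to know the two marginals and the joint distribution on an arbitrarily thin strip along the diagonal. The marginals alone suffice if the error distribution is regular at the endpoint, whatever it does elsewhere. They also suffice for a generic density. Competing distributions need not be regular or bounded below. Without an endpoint, the marginals can fail for every pair of ranks. As an application, transaction prices at two auction sizes identify an ascending auction with unobserved heterogeneity, without piecewise analytic densities.

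*Keywords*: Measurement error, Order statistics, Nonparametric identification, Marginal distributions, Titchmarsh theorem

## 1 Introduction

Let a latent variable $\xi$ be measured $n$ times,
$$X_j=\xi+\varepsilon_j,\qquad j=1,\dots,n,$$
with errors that are i.i.d. and independent of $\xi$. Kotlarski (1967) recovers both distributions from two of the measurements. Athey and Haile (2002) asked whether two order statistics can take their place. Cho, Luo and Xiao (2024, Theorem 3.1), henceforth CLX, prove that the joint distribution of any two order statistics is enough if the errors have an exponentially decaying density and are bounded below. Luo (2026) replaces the lower bound by regular tails that are thinner than Gaussian. Both arguments rest on the dependence between the two order statistics.

This paper asks how much of that dependence must be observed. Since two distributions are unknown, two marginals are the least one could hope to use. The closest results of this kind restrict the error distribution on its whole support. Konstantopoulos and Yuan (2019) take $\xi$ positive. They show that the ratio of the Laplace transforms of the two largest measurements determines the error distribution within the class of right-analytic distribution functions. Hernández, Quint and Turansick (2020) use variation in the number of bidders and assume piecewise real-analytic densities.

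We prove three results. They hold for all ranks and every distribution of $\xi$, provided the true errors are bounded below.

1. The two marginals, together with the joint distribution on an arbitrarily thin strip along the diagonal, identify the model (Theorem 3.1). This contains the theorem of CLX.
2. The marginals alone identify the model if the error distribution is regular on an arbitrarily short interval at its endpoint (Theorem 3.2). Elsewhere it may have atoms, gaps, singular parts and any upper tail. The condition covers right-analytic distributions, all gamma and Weibull distributions, and flat endpoints such as the lognormal one.
3. The marginals alone identify a generic error density, with no regularity condition (Theorem 3.3).

In each case uniqueness holds among all error distributions with an exponential moment on the left. In particular, the support condition is imposed on the truth but not on its competitors.

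Our strategy has two stages: identify the error distribution near its endpoint, then carry the identification along the half-line with Titchmarsh's convolution theorem. The elimination of $\xi$ through cross-sums and the limit at the boundary are adapted from CLX. When only marginals are observed, we turn the cross-sum identity locally into a nonlinear Volterra equation. We then show that its kernel is positive near zero whenever the regular endpoint carries no atom. Volterra equations with a given positive kernel are classical (e.g., Gripenberg, 1981), as is the device of comparing a solution with the translates of another. Related equations arise when distributions are characterized by random translations of order statistics (Castaño-Martínez et al., 2012).

Two limits should be noted. We retain a finite endpoint, and we show that marginals can fail without one. We also do not settle whether marginals suffice for *every* distribution with a finite endpoint.

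Section 2 gives two examples, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Motivating Examples

**Example 2.1 (Transaction prices).** In an ascending auction, let $\xi$ be the unobserved quality of the item and $\varepsilon_j$ the private component of bidder $j$'s value. The price is the second highest value. Suppose that only prices and numbers of bidders are recorded, and that participation is exogenous. Auctions of two sizes then reveal the distributions of two order statistics. No auction reveals both, so no joint distribution is available.

**Example 2.2 (Unlinked wage offers).** Let $\xi$ be a worker's productivity and $X_j$ her $j$th log wage offer. To protect confidentiality, a survey may release best and second-best offers in separate files that cannot be matched. The first file might also report the gap between the two offers, top-coded at some level $w$. The researcher then knows both marginals, but knows the joint distribution only for workers whose two best offers are close.

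## 3 The Model and Main Results

### 3.1 The Setup

**Assumption 3.1 (Sampling process).** $X_j=\xi+\varepsilon_j$, where $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with distribution function $F_\varepsilon$ and are independent of $\xi\sim F_\xi$. The integers $1\le r<s\le n$ are known.

Let $X_{(j)}$ be the $j$th smallest measurement and $D=X_{(s)}-X_{(r)}$. For $w\ge0$, the *$w$-data* consist of
$$\text{the law of }X_{(r)}\qquad\text{and}\qquad\text{the law of }\bigl(X_{(s)},\min\{D,w\}\bigr).$$
Equivalently, they consist of the two marginals and the joint law on the event $\{D<w\}$. The $0$-data are the marginals alone.

The latent distribution is unrestricted. Candidate error distributions range over
$$\mathcal F=\Bigl\{G:\ \int e^{-cx}\,dG(x)<\infty\ \text{ for some }c>0\Bigr\}.$$
We call $G\in\mathcal F$ *data-consistent* if it generates the data together with some latent distribution $G_\xi$. The data *identify the model* if every such pair satisfies $G=F_\varepsilon(\cdot-h)$ and $G_\xi=F_\xi(\cdot+h)$ for some $h\in\mathbb R$.

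The next two assumptions concern only the true distribution. We write $S(F)$ for the support of $F$.

**Assumption 3.2 (Support condition).** $\inf S(F_\varepsilon)=0$.

The value zero is a normalization. A finite upper endpoint is handled by changing signs.

**Assumption 3.3 (Regular endpoint).** One of the following holds.

(a) *Atom.* $F_\varepsilon(0)>0$.

(b) *Power law.* There are $c_0,\gamma,\omega>0$ such that, with $K=\lceil r\gamma\rceil+1$, the function $F_\varepsilon$ is $C^K$ on some interval $(0,\delta)$ and
$$\frac{d^j}{dx^j}\bigl(F_\varepsilon(x)-c_0x^\gamma\bigr)=O(x^{\gamma+\omega-j})\quad\text{as }x\downarrow0,\qquad 0\le j\le K.$$

(c) *Flat endpoint.* On some interval $(0,\delta)$, $F_\varepsilon$ agrees with a function $F_*$ that is bounded and holomorphic on a sector $\{|\arg x|<\vartheta\}$. As $x\to0$ in that sector,
$$xF_*'(x)/F_*(x)\sim c_0x^{-\alpha}(\log(1/x))^\beta .$$
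Here $c_0>0$, $\alpha,\beta\ge0$, $\alpha+\beta>0$ and $\pi/(2+2\alpha)<\vartheta<\pi$.

Part (b) holds if the density near zero is $x^{\gamma-1}g(x)$, with $g$ of class $C^K$ up to zero and $g(0)>0$. It also holds for every Weibull distribution. Under Assumption 3.2, a distribution function that is right-analytic at zero satisfies (a) or (b). Part (c) covers the lognormal ($\alpha=0$, $\beta=1$), inverse gamma ($\alpha=1$, $\beta=0$) and Fréchet ($\beta=0$) distributions.

Let $U_{(j)}$ denote the order statistics of $n$ independent uniform variables on $(0,1)$. Put $P(u)=\mathbb P(U_{(r)}\le u)$ and $Q(u)=\mathbb P(U_{(s)}\le u)$. For any parent distribution $F$, the two order statistics have distribution functions $P(F)$ and $Q(F)$. Since $Q'/P'$ is proportional to $(u/(1-u))^{s-r}$, the following holds with $l=s$.

> (∗) $P$ and $Q$ are polynomials that map $[0,1]$ increasingly onto itself. On $(0,1)$, $P'>0$ and $Q'/P'$ is strictly increasing. At zero, $P$ vanishes to order $r$ and $Q$ vanishes to order $l>r$.

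Hence $\Psi=Q\circ P^{-1}$ is increasing and strictly convex, and for some $C>0$,
$$C^{-1}u^\theta\le\Psi(u)\le Cu^\theta\quad(0\le u\le1),\qquad\theta=l/r>1.\tag{1}$$

For functions that vanish on $(-\infty,0)$, we write $(u*v)(x)=\int_0^xu(y)v(x-y)\,dy$. For a signed measure $R$ on $[0,\infty)$, we write $(R*u)(x)=\int u(x-y)\,R(dy)$.

### 3.2 Nonparametric Identification

Let $F$ and $G$ be two candidate error distributions, and let $\eta_{(j)}$ and $\eta'_{(j)}$ be the order statistics of independent samples from them. For $d\ge0$, define
$$V_d=\max\{\eta_{(r)},\eta_{(s)}-d\},\qquad V'_d=\max\{\eta'_{(r)},\eta'_{(s)}-d\}.$$
Under $F$ we have $\xi+V_d=X_{(s)}-\min\{D,d\}$, whose law is observed when $d\le w$. The first lemma removes $\xi$.

**Lemma 3.1.** *If $F,G\in\mathcal F$ are consistent with the same $w$-data, then*
$$V_d+\eta'_{(r)}\overset{d}{=}V'_d+\eta_{(r)},\qquad0\le d\le w.\tag{2}$$
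*Moreover, a data-consistent error distribution generates the data with exactly one latent distribution.*

The marginals reveal whether the errors are bounded below.

**Lemma 3.2.** *If $\inf S(F)=0$, $G\in\mathcal F$ and (2) holds for $d=0$, then $\inf S(G)>-\infty$.*

Translating $G$ preserves (2), so we may take $\inf S(G)=0$. Write
$$A=P(F),\qquad B=P(G),\qquad H_d^F(x)=\mathbb P(\eta_{(r)}\le x,\ \eta_{(s)}>x+d),$$
and define $H^G_d$ likewise. The distribution function of $V_d$ is $A-H^F_d$. Integrating the distribution functions of the two sides of (2) therefore gives
$$H_d^F*B=H_d^G*A.\tag{3}$$
Since $H^F_0=A-\Psi(A)$, the case $d=0$ reads
$$\Psi(A)*B=\Psi(B)*A.\tag{4}$$

**Lemma 3.3.** *Let $\inf S(F)=\inf S(G)=0$ and $w>0$. If (3) holds for $0\le d\le w$, then $F=G$.*

A limit at the boundary, like the one in CLX, gives $F=G$ only on $[0,w]$. To go further, we use the fact that $H^F_w(x)$ depends on $F(x+w)$. A first disagreement between $F$ and $G$ would appear in $H_w$ a distance $w$ before it appears in the marginals. Titchmarsh's theorem shows that this is incompatible with (3).

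**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the $w$-data identify the model for every $w>0$.*

When $w=0$, only (4) remains. We first express one marginal as a local convolution of the other.

**Lemma 3.4.** *Let $F$ satisfy Assumptions 3.2 and 3.3. There are $\delta>0$ and a finite signed measure $R$ on $[0,\delta)$ such that*
$$\Psi(A)=R*A\quad\text{on }[0,\delta).\tag{5}$$
*If $F(0)=0$, then $R$ can be taken nonnegative.*

Although (5) concerns only the endpoint, it controls (4) on the whole half-line.

**Lemma 3.5.** *Let $\inf S(F)=0$, and suppose that the conclusion of Lemma 3.4 holds. Let $B:[0,\infty)\to[0,1]$ be nondecreasing, right-continuous and positive on $(0,\infty)$. If (4) holds, then $B=A$.*

**Theorem 3.2.** *Under Assumptions 3.1–3.3, the marginal distributions of $X_{(r)}$ and $X_{(s)}$ identify the model.*

Lemma 3.5 requires no regularity of the competitor. This allows us to pass by compactness from regular distributions to generic ones. Let $\mathcal L$ be the set of probability densities on $[0,\infty)$, or on a fixed interval $[0,\bar\varepsilon]$. It is a complete metric space under the $L^1$ distance.

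**Theorem 3.3.** *There is a dense $G_\delta$ subset of $\mathcal L$ with the following property. If Assumption 3.1 holds and the error density lies in this subset, then the marginal distributions of $X_{(r)}$ and $X_{(s)}$ identify the model, whatever $F_\xi$ is.*

#### Discussion of the Support Condition

Light tails cannot replace the finite endpoint when only marginals are observed.

**Proposition 3.1.** *For every $1\le r<s\le n$, there are two models with the same marginals of $X_{(r)}$ and $X_{(s)}$ whose error distributions are not translates of each other. Both error densities can be taken to decay faster than every exponential in both tails.*

In the construction, given in Appendix B, $\varepsilon_{(s)}$ is distributed as $\varepsilon_{(r)}+1$. The second marginal is then a shifted copy of the first.

### 3.3 Extensions of the Identification Result

The two order statistics need not come from samples of the same size. Let $X_{r:n}$ denote the $r$th smallest of $n$ measurements.

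**Corollary 3.1.** *Suppose that samples of sizes $n$ and $n'$ share the same $F_\xi$ and $F_\varepsilon$. Let $1\le r\le n$ and $1\le s\le n'$ satisfy $r\le s$ and $n'-s\le n-r$, with at least one of these two inequalities strict. Then Theorems 3.2 and 3.3 hold for the marginals of $X_{r:n}$ and $X_{s:n'}$.*

Taking $2\le n<n'$, $r=n-1$ and $s=n'-1$ covers Example 2.1. The distributions of the price at two auction sizes identify both the unobserved heterogeneity and the private values, and regularity is needed only at the endpoint.

**Remark 3.1.** Suppose that each order statistic is recorded with further additive noise. Let the noise be independent of $\xi$ and the errors, with the same unknown law for both order statistics. It is then absorbed into $\xi$ in each marginal, so Theorem 3.2 still identifies $F_\varepsilon$ up to location.

## 4 Conclusion

When the errors have a finite endpoint, identification from two order statistics requires almost no knowledge of their dependence. An arbitrarily thin strip of the joint distribution, added to the marginals, is always enough. For regular endpoints and for generic densities, the strip can be dropped. We leave open whether it can be dropped for every distribution with a finite endpoint, a question closely related to the one posed by Konstantopoulos and Yuan (2019).

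## Appendix A Proofs

### A.1 Supplementary Results

We use the following case of the convolution theorem of Titchmarsh (1926).

**Titchmarsh's theorem.** *Let $u$ and $v$ be integrable on $(0,T)$, with $u>0$. If $u*v=0$ a.e. on $(0,T)$, then $v=0$ a.e. on $(0,T)$.*

In our applications $v$ is right-continuous, so it vanishes everywhere on $[0,T)$. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma A.1.** *For $0<u\le v\le1$, let $\Pi(u,v)=\mathbb P(U_{(s)}>v\mid U_{(r)}\le u)$. Then $\Pi$ extends continuously to $0\le u\le v\le1$. The maps $v\mapsto\Pi(u,v)$ on $[u,1]$ and $u\mapsto\Pi(u,u)$ on $[0,1]$ are injective.*

*Proof.* We have
$$\Pi(u,v)=\frac1{P(u)}\sum_{i=r}^{s-1}\binom niu^i\sum_{j=0}^{s-1-i}\binom{n-i}j(v-u)^j(1-v)^{n-i-j}.$$
The double sum is divisible by $u^r$, and $P(u)/u^r$ is a positive polynomial on $[0,1]$. This gives the continuous extension.

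At $u=0$, $\Pi(0,v)$ is the probability that a binomial $(n-r,v)$ variable is less than $s-r$, which is strictly decreasing in $v$. For $0<u<1$, strict decrease in $v$ holds because $(U_{(r)},U_{(s)})$ has a positive density on the open triangle. The case $u=1$ is trivial.

Finally, $\Pi(u,u)=1-\Psi(P(u))/P(u)$ for $u>0$. This is strictly decreasing by strict convexity of $\Psi$. ∎

**Lemma A.2.** *Let $F_*$ be as in Assumption 3.3(c), and put $\nu=1/(1+\alpha)$. There is $\vartheta'\in(\pi/2,\pi)$ with the following property. Let $u=T(F_*)$, where the polynomial $T$ has a zero of order $j\ge1$ at the origin. Then $\hat u(p)=\int_0^\infty e^{-px}u(x)\,dx$ continues holomorphically to a neighborhood of $\Sigma=\{p\ne0:|\arg p|\le\vartheta'\}$. As $p\to\infty$ in $\Sigma$, it is eventually nonzero and*
$$-\frac{\hat u'(p)}{\hat u(p)}\sim y_p:=\Bigl(\frac{jc_0(\nu\log p)^\beta}{p}\Bigr)^{\nu}.$$

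*Proof.* Decrease $\vartheta$ so that $\alpha\vartheta<\pi/2$, keeping $\vartheta>\nu\pi/2$. Choose $\vartheta'\in(\pi/2,\pi)$ with $\nu\vartheta'<\vartheta$. Then $\vartheta'<\vartheta+\pi/2$, so rotating the ray of integration gives the continuation.

The real part of $xF_*'/F_*$ tends to $+\infty$ as $x\to0$ in the sector. Hence $F_*(x)\to0$ there, and
$$g(x):=xu'(x)/u(x)\sim jc_0x^{-\alpha}(\log(1/x))^\beta .$$
Fix a small $\delta_0$ such that, for $|x|\le\delta_0$ in the sector, $\operatorname{Re}g\ge c|g|$ and $|g(x)|$ is comparable to the decreasing function $|x|^{-\alpha}(\log(1/|x|))^\beta$.

Uniformly for $z$ near $1$, we have $g(y_pz)/(py_pz)\to z^{-1-\alpha}$. By Rouché's theorem there is $x_p\sim y_p$ with $g(x_p)=px_p=:\Lambda$. Here $|\Lambda|\to\infty$ and $\limsup|\arg\Lambda|\le\alpha\nu\vartheta'<\pi/2$. We may therefore compute $\hat u$ and $\hat u'$ along the ray $x=x_pt$, $t>0$. For $|x|\le\delta_0$ on this ray,
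$$e^{-px}u(x)=e^{-\Lambda}u(x_p)\,e^{-\Lambda\varphi_p(t)},\qquad\varphi_p(t)=\int_1^t\Bigl(1-\frac{g(x_pz)}{\Lambda z}\Bigr)dz.$$

We have $\varphi_p(1)=\varphi_p'(1)=0$. Also $\varphi_p\to\varphi$ locally uniformly in a complex neighborhood of $(0,\infty)$, where $\varphi(t)=\int_1^t(1-z^{-1-\alpha})\,dz$. Consequently $\operatorname{Re}(\Lambda\varphi_p(t))\ge c|\Lambda|(t-1)^2$ on each compact subset of $(0,\infty)$, for large $|p|$.

The bounds on $g$ give constants $0<t_0<1<t_1$ such that $\operatorname{Re}(\Lambda\varphi_p')<0$ on $(0,t_0]$ and $\operatorname{Re}(\Lambda\varphi_p')\ge c|\Lambda|$ on $[t_1,\delta_0/|x_p|]$. These two ranges thus contribute $O(e^{-c|\Lambda|})$ to the integrals below. Substituting $t=1+|\Lambda|^{-1/2}v$ on $[t_0,t_1]$ and using dominated convergence, we obtain
$$\int_0^{\delta_0/|x_p|}t^ke^{-\Lambda\varphi_p(t)}\,dt\sim\Bigl(\frac{2\pi}{(1+\alpha)\Lambda}\Bigr)^{1/2},\qquad k=0,1.$$

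The part of the ray with $|x|>\delta_0$ contributes $O(e^{-c|p|})$ to $\hat u$ and $\hat u'$. This is negligible, because $\log|x_p^{k+1}e^{-\Lambda}u(x_p)|=O(|\Lambda|\log|p|)=o(|p|)$. Hence $\hat u(p)\neq0$ for large $|p|$, and $-\hat u'(p)/\hat u(p)\sim x_p$. ∎

### A.2 Proofs of Main Results

**Proof of Lemma 3.1.** Write $\psi_Z$ for the characteristic function of $Z$, and let $\xi,\xi'$ be latent variables paired with $F,G$. Equality of the $w$-data gives
$$\psi_\xi\psi_{V_d}=\psi_{\xi'}\psi_{V'_d}\quad(0\le d\le w),\qquad\psi_\xi\psi_{\eta_{(r)}}=\psi_{\xi'}\psi_{\eta'_{(r)}}.$$
Near the origin $\psi_\xi\psi_{\xi'}\ne0$, so $\psi_{V_d}\psi_{\eta'_{(r)}}=\psi_{V'_d}\psi_{\eta_{(r)}}$ on an interval.

Each of these four variables is at least the minimum of its sample, so it has an exponential moment on the left. The four characteristic functions therefore extend continuously to a strip $0\le\operatorname{Im}t\le c$ and are holomorphic inside it. By Schwarz reflection, such a function vanishes identically if it vanishes on a real interval. This proves (2).

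For the same reason, $\psi_{\eta_{(r)}}$ is nonzero on a dense subset of $\mathbb R$. By continuity, $F$ and the law of $X_{(r)}$ determine $\psi_\xi$. ∎

**Proof of Lemma 3.2.** For a distribution function $u$ and $p>0$, let
$$L_u(p)=\int e^{-px}\,du(x)=p\int e^{-px}u(x)\,dx\in(0,\infty].$$
Put $A=P(F)$ and $B=P(G)$. Identity (2) at $d=0$ gives
$$\lambda:=L_B/L_A=L_{\Psi(B)}/L_{\Psi(A)},$$
where both denominators lie in $(0,1]$. Since $G\in\mathcal F$, there is $p_0>0$ with $\lambda(p_0)<\infty$.

Markov's inequality gives $e^{-px}B(x)\le L_B(p)$. Hence
$$L_{B^\theta}(\theta p)=\theta p\int\bigl(e^{-px}B(x)\bigr)^\theta dx\le\theta L_B(p)^\theta.$$
In the other direction, Hölder's inequality on $[0,\infty)$ gives
$$L_{A^\theta}(\theta p)\ge\theta p\Bigl(\int_0^\infty e^{-(p+1)x}A(x)\,dx\Bigr)^\theta=\theta p\Bigl(\frac{L_A(p+1)}{p+1}\Bigr)^\theta.$$
Also $L_A(p+1)\ge L_A(1)L_A(p)$, because decreasing functions of one random variable are nonnegatively correlated. With (1), these bounds yield
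$$\lambda(\theta p)\le Cp^\theta\lambda(p)^\theta,\qquad p\ge p_0.$$

Put $p_j=\theta^jp_0$. Then
$$\frac{\log\lambda(p_{j+1})}{p_{j+1}}\le\frac{\log\lambda(p_j)}{p_j}+O\bigl((j+1)\theta^{-j}\bigr).$$
The error terms are summable, so $L_B(p_j)\le\lambda(p_j)\le e^{Mp_j}$ for some $M$ and all $j$. For $x<-M$, it follows that $B(x)\le e^{p_j(x+M)}\to0$. ∎

**Proof of Lemma 3.3.** For $x>0$, the quantile transformation gives
$$H^F_d(x)=A(x)\,\Pi\bigl(F(x),F(x+d)\bigr),$$
and likewise for $G$. Evaluate (3) at $z>0$ and divide by $(A*B)(z)>0$. The left side becomes a weighted average of $\Pi(F(x),F(x+d))$ over $0<x<z$, and the right side becomes a corresponding average for $G$. Letting $z\downarrow0$ and using right-continuity gives
$$\Pi\bigl(F(0),F(d)\bigr)=\Pi\bigl(G(0),G(d)\bigr),\qquad0\le d\le w.$$
By Lemma A.1, the case $d=0$ gives $F(0)=G(0)$. The remaining cases then give $F=G$ on $[0,w]$.

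Now suppose that $F=G$ on $[0,\tau)$, where $\tau\ge w$. Rewrite (3) as
$$(H^F_w-H^G_w)*A=H^F_w*(A-B).$$
The right side vanishes on $[0,\tau]$, and $A>0$ on $(0,\tau)$. Titchmarsh's theorem gives $H^F_w=H^G_w$ on $(0,\tau)$. For such $x$,
$$\Pi\bigl(F(x),F(x+w)\bigr)=\Pi\bigl(F(x),G(x+w)\bigr),$$
so $F(x+w)=G(x+w)$ by Lemma A.1. Thus $F=G$ on $[0,\tau+w)$, and induction completes the proof. ∎

**Proof of Theorem 3.1.** Let $F=F_\varepsilon$ and let $G$ be data-consistent. By Lemmas 3.1 and 3.2, a translate of $G$ has lower endpoint zero and satisfies (3) for $0\le d\le w$. By Lemma 3.3 this translate equals $F$. The last statement of Lemma 3.1 then identifies the latent distribution up to the opposite translation. ∎

**Proof of Lemma 3.4.** Let $e_0$ denote the unit mass at zero.

*Case (a).* For small $\delta$, the restriction of $dA$ to $[0,\delta)$ is $A(0)(e_0+\mu)$, where $\mu$ has mass less than one. This measure has the convolution inverse $A(0)^{-1}\sum_{j\ge0}(-\mu)^{*j}$. Convolve the inverse with $d\Psi(A)$ and restrict to $[0,\delta)$ to obtain $R$.

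*Case (b).* For $a>0$, let $\mathcal K_a$ be the class of functions $u$ that are $C^K$ on some interval $(0,\delta)$ and satisfy
$$\bigl(u(x)-cx^a\bigr)^{(j)}=O(x^{a+\omega-j}),\qquad0\le j\le K,$$
for some $c,\omega>0$. By Leibniz's rule, $A=P(F)\in\mathcal K_{r\gamma}$ and $\Psi(A)=Q(F)\in\mathcal K_{l\gamma}$.

For $t>0$, let $I^t$ be convolution with $x^{t-1}/\Gamma(t)$, and let $I^0$ be the identity. Differentiating under the integral in
$$I^tu(x)=\frac{x^t}{\Gamma(t)}\int_0^1(1-z)^{t-1}u(xz)\,dz$$
shows that $I^t$ maps $\mathcal K_a$ into $\mathcal K_{a+t}$. Put $N=\lceil r\gamma\rceil=K-1$, $t=N-r\gamma$ and $b=(l-r)\gamma>0$. Then $Y=I^tA\in\mathcal K_N$ and $Z=I^t\Psi(A)\in\mathcal K_{N+b}$. Thus, for some $\omega>0$,
$$a_0:=Y^{(N)}(0+)>0,\qquad u:=Y^{(N+1)}=O(x^{\omega-1}),\qquad v:=Z^{(N+1)}\sim cx^{b-1}.$$
The derivatives of $Y$ of order below $N$ vanish at zero, as do those of $Z$ of order at most $N$. Hence $Y=I^{N+1}(a_0e_0+u)$ and $Z=I^{N+1}v$.

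Consider the equation $a_0\rho+u*\rho=v$ on $(0,\delta)$, with the norm $\|\rho\|=\sup x^{1-b}|\rho(x)|$. We have $|(u*\rho)(x)|\le Cx^{b-1+\omega}\|\rho\|$. For small $\delta$, the contraction principle therefore gives a solution, and
$$\rho=v/a_0+O(x^{b-1+\omega}).$$
After decreasing $\delta$, the function $\rho$ is positive and integrable. Applying $I^{N+1}$ to the equation gives $\rho*Y=Z$, that is, $I^t(\rho*A-\Psi(A))=0$. Since $I^t$ is injective, (5) holds with $R(dx)=\rho(x)\,dx$.

*Case (c).* Let $u_1=P(F_*)$, $u_2=Q(F_*)$ and $m=\hat u_1'/\hat u_1-\hat u_2'/\hat u_2$. By Lemma A.2, as $p\to\infty$ in $\Sigma$,
$$m(p)\sim C_1p^{-\nu}(\log p)^{\beta\nu},\qquad C_1=(c_0\nu^\beta)^\nu(l^\nu-r^\nu)>0.$$
For large $\sigma>0$, $m$ is holomorphic near the closure of $\sigma+\Sigma$. Define the real function
$$\kappa(x)=\frac1{2\pi i}\int_{\partial(\sigma+\Sigma)}e^{px}m(p)\,dp,\qquad x>0,$$
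where the contour is oriented upward. Then $|\kappa(x)|\le Ce^{\sigma x}x^{\nu/2-1}$. By the theorems of Fubini and Cauchy, $\hat\kappa(p)=m(p)$ for $p>\sigma$.

For $x<1/\sigma$, move the vertex of the contour to $1/x$ and substitute $p=z/x$. As $x\downarrow0$, $m(z/x)/m(1/x)\to z^{-\nu}$, and this ratio is bounded on the contour by a polynomial in $|z|$. Dominated convergence and Hankel's formula give
$$\kappa(x)\sim\frac{m(1/x)}{x\,\Gamma(\nu)}.$$
Choose $\delta$ such that $\kappa>0$ and $F=F_*$ on $(0,\delta)$. Integrating $(\log(\hat u_2/\hat u_1))'=-\hat\kappa$ shows that, for large real $p$ and a real constant $C_2$,
$$\frac{\hat u_2(p)}{\hat u_1(p)}=C_2\exp\Bigl(\int_0^\delta(e^{-px}-1)\frac{\kappa(x)}x\,dx\Bigr)\exp\Bigl(\int_\delta^\infty e^{-px}\frac{\kappa(x)}x\,dx\Bigr).$$

By the Lévy–Khintchine formula, the first exponential is the Laplace transform of a probability measure $R_1$ on $[0,\infty)$. Expanding the second in its power series shows that it is the transform of $e_0$ plus a signed measure carried by $[\delta,\infty)$. Hence $u_2=C_2R_1*u_1$ on $[0,\delta)$. Since $u_2>0$ on $(0,\delta)$, we have $C_2>0$. Take $R$ to be the restriction of $C_2R_1$ to $[0,\delta)$. ∎

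**Proof of Lemma 3.5.** Extend all functions by zero to $(-\infty,0)$. The function $\Psi(u)/u$, set to $0$ at $u=0$, is continuous and strictly increasing. Dividing (4) by $A*B$ and letting the argument decrease to zero therefore gives $A(0)=B(0)$.

If $A(0)>0$, then (5) gives $R(\{0\})=\Psi(A(0))/A(0)$. If $A(0)=0$, then $R\ge0$, so $R(\{0\})\le\Psi(A(x))/A(x)$ for $0<x<\delta$. Letting $x\downarrow0$ gives $R(\{0\})=0$.

*Step 1: a local equation.* Suppose that $A=B$ on $[0,\tau)$ for some $\tau\ge0$. By (4),
$$\bigl(\Psi(B)-\Psi(A)\bigr)*A=\Psi(A)*(B-A).$$
On $[0,\tau+\delta)$, the right side involves only the values of $\Psi(A)$ on $[0,\delta)$. By (5), it equals $A*(R*(B-A))$ there. Titchmarsh's theorem gives
$$\Psi(B)-\Psi(A)=R*(B-A)\quad\text{on }[0,\tau+\delta).\tag{A1}$$
In particular, $\tau=0$ gives $\Psi(B)=R*B$ on $[0,\delta)$.

*Step 2: if $A(0)=0$, then $A=B$ on $[0,\delta)$.* Fix $h\in(0,\delta)$ and put $B_h=B(\cdot-h)$. Then $\Psi(B_h)=R*B_h$ on $[0,\delta)$. Let $t\in[h,\delta]$ be the largest number such that $B_h\le A$ on $[0,t)$, and suppose that $t<\delta$.

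Put $q=\Psi(A(t))/A(t)>0$, and choose $\epsilon\in(0,\delta-t)$ with $R([0,\epsilon))<q$. Let $M$ be the supremum of $(B_h-A)^+$ on $[t,t+\epsilon)$. At any point of this interval where $B_h>A$, convexity of $\Psi$ and positivity of $R$ give
$$q\,(B_h-A)\le\Psi(B_h)-\Psi(A)=R*(B_h-A)\le R([0,\epsilon))\,M.$$
Thus $M=0$, contrary to the choice of $t$. So $B_h\le A$ on $[0,\delta)$. Letting $h\downarrow0$ and using right-continuity gives $B\le A$ there. Exchanging $A$ and $B$ gives the reverse inequality.

*Step 3: continuation.* Suppose that $\tau=\sup\{t\ge0:A=B\text{ on }[0,t)\}$ is finite. If $A(0)>0$, put $a=A(0)=B(0)$. Otherwise $\tau\ge\delta$ by Step 2, and we put $a=A(\tau/2)=B(\tau/2)$. In both cases $a>0$ and $A,B\ge a$ on $[\tau,\infty)$. Finiteness of $\tau$ forces $a<1$.

By strict convexity, $\Psi'(a)>\Psi(a)/a\ge R(\{0\})\ge0$. Choose $\epsilon\in(0,\delta)$ with $|R|([0,\epsilon))<\Psi'(a)$, and let $M$ be the supremum of $|B-A|$ on $[\tau,\tau+\epsilon)$. On this interval, (A1) gives
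$$\Psi'(a)\,|B-A|\le|\Psi(B)-\Psi(A)|\le|R|([0,\epsilon))\,M.$$
Hence $M=0$, which contradicts the definition of $\tau$. ∎

**Proof of Theorem 3.2.** Let $F=F_\varepsilon$ and let $G$ be data-consistent. By Lemmas 3.1 and 3.2, after a translation $\inf S(G)=0$ and (4) holds. Lemmas 3.4 and 3.5 give $P(G)=P(F)$, so $G=F$. Lemma 3.1 identifies the latent distribution. ∎

**Proof of Theorem 3.3.** Let $\mathcal M$ be the set of nondecreasing right-continuous functions $\mathbb R\to[0,1]$ that vanish on $(-\infty,0)$. By Helly's theorem, it is compact under the norm $\|u\|=\int_0^\infty e^{-x}|u(x)|\,dx$. The function
$$\Delta(F,G)=\inf_{h\ge0}\|G-F(\cdot-h)\|$$
is Lipschitz on $\mathcal M^2$. Since $\|u*v\|\le\|u\|\,\|v\|$, the set
$$\mathcal Z=\{(F,G)\in\mathcal M^2:\ Q(F)*P(G)=Q(G)*P(F)\}$$
is closed. Therefore, for each $j\ge1$, the set
$$E_j=\{F:\ (F,G)\in\mathcal Z\text{ and }\Delta(F,G)\ge1/j\text{ for some }G\}$$
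is closed, being a projection of a compact set.

Let $F$ satisfy Assumptions 3.2 and 3.3, and let $(F,G)\in\mathcal Z$. If $G=0$, then $\Delta(F,G)=0$. Otherwise, translate $G$ so that its support begins at zero. This preserves (4), so Lemma 3.5 again gives $\Delta(F,G)=0$. Hence $F$ lies in no $E_j$.

Densities that equal a positive constant near zero satisfy both assumptions and are dense in $\mathcal L$. The map from a density to its distribution function in $\mathcal M$ is continuous. For each $j$, the densities with $F\notin E_j$ and $F(1/j)>0$ thus form a dense open set. By Baire's theorem, the intersection of these sets is a dense $G_\delta$.

Let the true error density lie in this intersection, so that $\inf S(F)=0$. By Lemmas 3.1 and 3.2, any data-consistent $G$ can be translated so that $\inf S(G)=0$ and $(F,G)\in\mathcal Z$. Then $\Delta(F,G)=0$. The infimum is attained, since $\|G-F(\cdot-h)\|$ is continuous in $h$ and tends to $\|G\|>0$ as $h\to\infty$. So $G$ is a translate of $F$, and Lemma 3.1 completes the proof. ∎

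**Proof of Corollary 3.1.** Let $P$ and $\widetilde Q$ be the distribution functions of the uniform order statistics $U_{r:n}$ and $U_{s:n'}$. The proof of Lemma 3.1 gives the identity of measures
$$d\widetilde Q(F)*dP(G)=d\widetilde Q(G)*dP(F).$$
The ratio $\widetilde Q'/P'$ is proportional to $u^{s-r}(1-u)^{(n'-s)-(n-r)}$, so it is strictly increasing. Its limit $q_0$ at zero is less than one, because both densities integrate to one.

Put $Q=(\widetilde Q-q_0P)/(1-q_0)$. Then $(P,Q)$ satisfies (∗), and the displayed identity holds with $Q$ in place of $\widetilde Q$. Apart from Lemma 3.1, the proofs of Theorems 3.2 and 3.3 use only this identity and (∗). They therefore apply unchanged. ∎

## Appendix B A Counterexample without an Endpoint

The construction follows the familiar recipe for max-semistable laws: choose a distribution function freely on one interval and extend it by a functional equation.

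**Proof of Proposition 3.1.** The map $\phi=P^{-1}\circ Q$ is an increasing diffeomorphism of $(0,1)$ with $\phi(u)<u$. The orders of vanishing of $P$ and $Q$ at zero, and of $1-P$ and $1-Q$ at one, give
$$\phi'(u)\asymp u^{s/r-1}\to0\quad(u\downarrow0),\qquad\phi'(u)\asymp(1-u)^{-(s-r)/(n-r+1)}\to\infty\quad(u\uparrow1).$$

Choose any $C^1$ function $F$ on $[0,1]$ with $F'>0$, $F(0)=\phi(1/2)$ and $F(1)=1/2$. Extend it to $\mathbb R$ by
$$F(x-1)=\phi(F(x)).$$
The extension is continuous, piecewise $C^1$ and strictly increasing. Its limits are $0$ and $1$, because $\phi$ has no fixed point in $(0,1)$. Off the integers, its density satisfies $f(x-1)=\phi'(F(x))f(x)$. By the limits of $\phi'$ above, $f$ decays faster than every exponential in both tails. Moreover $Q(F(x))=P(F(x-1))$, which says that $\eta_{(s)}\overset d=\eta_{(r)}+1$.

Let $F$ and $G$ come from two different choices on $[0,1]$. Both have the unique median $1$, so they are not translates of each other. Pair $F$ with a latent variable distributed as $\eta'_{(r)}$, and pair $G$ with one distributed as $\eta_{(r)}$. In both models,
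$$X_{(r)}\overset d=\eta_{(r)}+\eta'_{(r)},\qquad X_{(s)}\overset d=\eta_{(r)}+\eta'_{(r)}+1.$$
The two models therefore have the same marginals. ∎
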